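\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cE}{\mathcal{E}}

\title{A note on the BK inequality for discrete determinantal processes and increasing events generated by simple points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Goldman's theorem that a discrete determinantal process with Hermitian kernel satisfies the BK inequality for increasing events generated by simple points. It consists of two applications of the classical Hadamard--Fischer inequality, whose proof is included, and a union bound.
\end{abstract}

\section{Introduction}

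Determinantal processes are a standard model of negative dependence, the best known discrete example being the uniform spanning tree of a finite connected graph. Their general theory is presented in \cite{Ly03,Ly14}, but we shall need only the definition.

Let $\cE$ be a finite or countable set and let $K$ be a self-adjoint operator on the real or complex space $\ell^2(\cE)$, with $0\le K\le I$. The \emph{determinantal process} with kernel $K$ is the random subset $\phi$ of $\cE$ such that
\begin{equation}\label{det}
P\{S\subset\phi\}=\det K_S\qquad\text{for every finite }S\subset\cE .
\end{equation}
Here $K_S$ is the principal submatrix indexed by $S$, and $\det K_\emptyset=1$. The process associated to a set of orthonormal vectors of $\mathbb{C}^N$ is obtained when $K$ is the orthogonal projection onto their span.

An event $\fA\subset 2^{\cE}$ is \emph{increasing} if it is closed under taking supersets. The event \emph{generated} by a family of sets consists of all supersets of members of that family. For increasing events $\fA$ and $\fB$, we write $F\in\fA\circ\fB$ if $F$ contains two disjoint sets, one in $\fA$ and the other in $\fB$. The \emph{BK inequality} is
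\begin{equation}\label{BK}
P\{\phi\in\fA\circ\fB\}\le P\{\phi\in\fA\}\,P\{\phi\in\fB\}.
\end{equation}
On a finite ground set it holds for all increasing events under a product measure, by van den Berg and Kesten \cite{BK}, and for a uniform subset of fixed size, by van den Berg and Jonasson \cite{BJ}. It was conjectured for uniform spanning trees in \cite{BLPS}, and Lyons \cite{Ly03} asked about all determinantal processes. These are negatively associated \cite{Ly03}, but Markstr\"om \cite{Ma} showed that negative association does not imply (\ref{BK}). Merkl and Rolles \cite{MR} verified (\ref{BK}) to second order for determinantal perturbations of product measures.

Goldman \cite[Theorem 3 and Section 5]{Go} proved (\ref{BK}) for every process (\ref{det}) when the events are \emph{generated by simple points}, that is, when
\begin{equation}\label{events}
\fA=\{F\subset\cE: F\cap A\ne\emptyset\},\qquad
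\fB=\{F\subset\cE: F\cap B\ne\emptyset\}
\end{equation}
for some $A,B\subset\cE$. The sets $A$ and $B$ may overlap and may be infinite. His proof, the only earlier one we know for the full statement, has three stages. The case $A=B$ is deduced from a product inequality for void probabilities (proved by induction, or by the CS decomposition), the arithmetic--geometric mean inequality and an auxiliary inequality in one variable. A further induction, carried out over a family of conditioned processes, adds the remaining generators one at a time. Finally, the result is transferred from finite-dimensional projections to general kernels through the constructions of \cite{Ly14}. For $A=B$, he also records an alternative argument that combines the theorem of \cite{BK} with the representation of $|\phi\cap A|$ as a sum of independent Bernoulli variables \cite{HKPV}.

In this note we replace the three stages by one direct estimate, which applies to all $A$, $B$ and $K$ at once. Section 2 proves the classical fact that void probabilities are log-submodular. Section 3 derives the BK inequality for the events (\ref{events}) from this fact alone, and Goldman's theorem follows in Section 4. Section 5 shows that the same argument recovers his result for events generated by disjoint sets, which is conditional on a conjecture of his.

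\begin{remark}
Two ingredients are shared with \cite{Go}. Lemma \ref{HF} below is a form of the conditional negative correlation inequality used there, and the elementary identity (\ref{gap}) is the reformulation used in \cite[Section 3]{Go}. The simplification comes from the estimate (\ref{key}).
\end{remark}

\section{Gram determinants and void probabilities}

The \emph{void probabilities} of a random subset $\phi$ of $\cE$ are the numbers
\[
q(S)=P\{\phi\cap S=\emptyset\},\qquad S\subset\cE .
\]
They are called \emph{log-submodular} if
\begin{equation}\label{sub}
q(S\cup T)\,q(S\cap T)\le q(S)\,q(T)\qquad\text{for all }S,T\subset\cE .
\end{equation}
The following lemma is the Hadamard--Fischer, or Koteljanskii, inequality for $I-K$; see \cite[Section 7.8]{HJ}. We include the usual geometric proof.

\begin{lemma}\label{HF}
The void probabilities of a determinantal process are log-submodular.
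\end{lemma}

\begin{proof}
If finite sets $\cE_n$ increase to $\cE$, then $q(S\cap\cE_n)\to q(S)$ for every $S$. So we may assume that $S$ and $T$ are finite. Put $v_x=(I-K)^{1/2}e_x$, where $(e_x)$ is the standard basis of $\ell^2(\cE)$. By inclusion--exclusion,
\[
q(S)=\sum_{R\subset S}(-1)^{|R|}\det K_R=\det (I-K)_S ,
\]
which is the Gram determinant of $(v_y)_{y\in S}$. The formula ``volume equals base times height'', valid also for dependent vectors, gives for $x\notin S$
\[
q(S\cup\{x\})=q(S)\,\operatorname{dist}\bigl(v_x,\operatorname{span}\{v_y:y\in S\}\bigr)^2 .
\]
The last factor can only decrease as $S$ grows. Adjoin the points of $T\setminus S$ one by one, in the same order, to $S$ and to $S\cap T$. Comparing the factors at each step, we get $q(S\cup T)=\alpha\,q(S)$ and $q(T)=\beta\,q(S\cap T)$ with $0\le\alpha\le\beta$. This implies (\ref{sub}).
\end{proof}

\section{From void probabilities to the BK inequality}

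The random set in this section need not be determinantal.

\begin{prop}\label{main}
Let $\phi$ be a random subset of a finite or countable set $\cE$, with log-submodular void probabilities. Then (\ref{BK}) holds for the events (\ref{events}), for all $A,B\subset\cE$.
\end{prop}

\begin{proof}
Put $U=A\cup B$ and $C=A\cap B$. We have $\phi\in\fA\circ\fB$ if and only if $\phi$ contains two distinct points $a\in A$ and $b\in B$. Hence $\fA$ and $\fB$ both occur, but not disjointly, exactly when $\phi\cap U$ is a single point of $C$. This has probability
\[
s=\sum_{x\in C}P\{\phi\cap U=\{x\}\}.
\]
Thus $P\{\phi\in\fA\circ\fB\}=1-q(A)-q(B)+q(U)-s$, and
\begin{equation}\label{gap}
P\{\phi\in\fA\}\,P\{\phi\in\fB\}-P\{\phi\in\fA\circ\fB\}=q(A)\,q(B)-q(U)+s .
\end{equation}

Let $x\in C$. Applying (\ref{sub}) to $U\setminus\{x\}$ and $\{x\}$ gives $q(U)\le q(U\setminus\{x\})\,P\{x\notin\phi\}$. Therefore
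\begin{align*}
P\{\phi\cap U=\{x\}\}&=q(U\setminus\{x\})-q(U)\\
&\ge q(U\setminus\{x\})\,P\{x\in\phi\}\ \ge\ q(U)\,P\{x\in\phi\}.
\end{align*}
Sum over $x\in C$ and use the union bound $\sum_{x\in C}P\{x\in\phi\}\ge 1-q(C)$ to obtain
\begin{equation}\label{key}
s\ge q(U)\,\bigl(1-q(C)\bigr).
\end{equation}
So the right side of (\ref{gap}) is at least $q(A)\,q(B)-q(U)\,q(C)$. This is nonnegative by (\ref{sub}) applied to $A$ and $B$.
\end{proof}

\section{The BK inequality for determinantal processes and events generated by simple points}

Lemma \ref{HF} and Proposition \ref{main} together prove the theorem in its general form.

\begin{theorem}[Goldman \cite{Go}]\label{points}
Let $\phi$ be a determinantal process on a finite or countable set, with any self-adjoint kernel $0\le K\le I$. Let $\fA$ and $\fB$ be increasing events, each generated by finitely or infinitely many simple points. Then
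\[
P\{\phi\in\fA\circ\fB\}\le P\{\phi\in\fA\}\,P\{\phi\in\fB\}.
\]
\end{theorem}

\begin{remark}
The proof shows that the right side exceeds the left by at least $q(A)\,q(B)-q(A\cup B)\,q(A\cap B)$. By (\ref{gap}), this bound is attained when $A$ and $B$ are disjoint.
\end{remark}

\section{Extensions and concluding remarks}

Let $\phi$ be a determinantal process on a finite set $\cE$. Goldman \cite[Conjecture 1]{Go} conjectures that, for $n\ge2$ and pairwise disjoint sets $G_0,\dots,G_n\subset\cE$,
\begin{equation}\label{conj}
\begin{split}
&P\{G_0\not\subset\phi\mid G_i\not\subset\phi,\ 1\le i\le n\}\\
&\qquad\le P\{G_0\not\subset\phi\mid G_i\not\subset\phi,\ 1\le i\le n-1\}
\end{split}
\end{equation}
whenever the first conditioning event has positive probability. He treats the cases $n=2,3$ in \cite{Go2}. Assuming the conjecture, he obtains the following result \cite[Theorem 2]{Go}. It too follows from Proposition \ref{main}, once each generating set is regarded as a point.

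\begin{theorem}[Goldman \cite{Go}]\label{sets}
Assume that the determinantal process $\phi$ on the finite set $\cE$ satisfies (\ref{conj}) for all $n\ge 2$. Let $(G_i)_{i\in J}$ be pairwise disjoint nonempty subsets of $\cE$, and let $A,B\subset J$ and $D\subset J\setminus(A\cup B)$. Let $\fA$ and $\fB$ be generated by $(G_i)_{i\in A}$ and $(G_i)_{i\in B}$ respectively. Let $\psi$ be $\phi$ conditioned on the event $\{G_i\not\subset\phi\text{ for all }i\in D\}$, assumed to have positive probability. Then
\[
P\{\psi\in\fA\circ\fB\}\le P\{\psi\in\fA\}\,P\{\psi\in\fB\}.
\]
\end{theorem}

\begin{proof}
First, (\ref{conj}) also holds for $n=1$. Indeed, the argument of Lemma \ref{HF} with $v_x=K^{1/2}e_x$ shows that $S\mapsto P\{S\subset\phi\}$ is log-submodular. So for disjoint $G,G'$ the events $\{G\subset\phi\}$ and $\{G'\subset\phi\}$ are negatively correlated, and hence so are their complements.

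For $S\subset J$ put $r(S)=P\{G_i\not\subset\phi\text{ for all }i\in S\}$. We check that $r$ satisfies (\ref{sub}). This is clear if $r(S\cup T)=0$. Otherwise the ratios $r(R\cup\{i\})/r(R)$, for $R\subset S\cup T$ and $i\notin R$, are all defined, and by (\ref{conj}) they can only decrease as $R$ grows. Adjoining the elements of $T\setminus S$ as in Lemma \ref{HF} gives (\ref{sub}).

The random set $\xi=\{i\in J:G_i\subset\psi\}$ has void probabilities $r(S\cup D)/r(D)$, which are therefore log-submodular as well. Now $\psi\in\fA$ if and only if $\xi$ meets $A$, and likewise for $\fB$ and $B$. Since the $G_i$ are disjoint and nonempty, $\psi\in\fA\circ\fB$ if and only if $\xi$ contains distinct indices $i\in A$ and $j\in B$. Proposition \ref{main}, applied to $\xi$, completes the proof.
\end{proof}

Theorem \ref{points} does not depend on the conjecture (\ref{conj}). We make no claim about the validity of that conjecture, or about the BK inequality for arbitrary increasing events.

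\begin{thebibliography}{99}

\bibitem{BLPS} I. Benjamini, R. Lyons, Y. Peres and O. Schramm (2001). Uniform spanning forests. \emph{Ann. Probab.} 29, 1--65.

\bibitem{BJ} J. van den Berg and J. Jonasson (2012). A BK inequality for randomly drawn subsets of fixed size. \emph{Probab. Theory Related Fields} 154, 835--844.

\bibitem{BK} J. van den Berg and H. Kesten (1985). Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22, 556--569.

\bibitem{Go} A. Goldman (2023). A note related to the CS decomposition and the BK inequality for discrete determinantal processes. \emph{J. Appl. Probab.} 60, no.~1; arXiv:1905.03579. Numbering refers to the revised version in five sections.

\bibitem{Go2} A. Goldman (2020). The CS decomposition and conditional negative correlation inequalities for determinantal processes. arXiv:2005.12824.

\bibitem{HJ} R. A. Horn and C. R. Johnson (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.

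\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag (2006). Determinantal processes and independence. \emph{Probab. Surv.} 3, 206--229.

\bibitem{Ly03} R. Lyons (2003). Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} 98, 167--212.

\bibitem{Ly14} R. Lyons (2014). Determinantal probability: basic properties and conjectures. \emph{Proceedings of the International Congress of Mathematicians}, Vol.~IV; arXiv:1406.2707.

\bibitem{Ma} K. Markstr\"om (2010). Closure properties and negatively associated measures violating the van den Berg--Kesten inequality. \emph{Electron. Commun. Probab.} 15, 449--456.

\bibitem{MR} F. Merkl and S. W. W. Rolles (2013). Perturbation analysis of the van den Berg Kesten inequality for determinantal probability measures. \emph{Electron. J. Probab.} 18, no.~92, 1--20.

\end{thebibliography}

\end{document}
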